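# A Sharp Lower Bound for Smooth Separations of the Sum of Linear Ratios Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-part linearization of Wang and Zhang writes a sum of $p$ linear ratios in terms of $3p$ univariate functions, namely $2p$ logarithms and $p$ exponentials, and then linearizes these functions. We show that this number cannot be reduced when the gradients of the $2p$ numerators and denominators are linearly independent. Under this assumption, every exact formula built from affine operations and $C^1$ univariate functions needs at least $3p$ evaluations of such functions. This holds for any depth, with free reuse of intermediate values, and on every open set. The proof is an elimination procedure that straightens one function at a time while keeping the objective nonpolynomial along suitable lines. Under the same assumption, the optimal number falls to $2p$ if implicitly defined variables or arbitrarily small errors are allowed. For gradients in general position in $\mathbb R^n$, the number $3p$ is optimal if and only if $n\ge 2p$.

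## 1. Introduction

We study the objective function of the sum of linear ratios problem (SLRP)

$$
\min\ f(x)=\sum_{i=1}^p\gamma_i\frac{g_i(x)}{h_i(x)}\qquad\text{s.t. } Ax\le b,\quad x\in X^0, \tag{1}
$$

where $X^0\subset\mathbb R^n$ is a box, the $\gamma_i$ are nonzero real numbers, and $g_i(x)=c_i^Tx+c_{i0}$ and $h_i(x)=e_i^Tx+e_{i0}$ are positive on the region under consideration.

SLRP is NP-hard [1], and its global solution usually relies on relaxations. A standard way to obtain one is to break the objective into simple functions and relax each of them [2]. Wang and Zhang [3] use the identity

$$
f=\sum_{i=1}^p\gamma_i\exp(\ln g_i-\ln h_i). \tag{2}
$$

The first part of their relaxation treats the $p$ exponentials, and the second treats the $2p$ logarithms. Since (2) is an explicit formula, their linear programs need no new variables, which they list as a main feature of the method. Every univariate function in such a formula is a source of linearization error. In piecewise linear models it also has its own breakpoints, so the number of these functions is one of the criteria by which reformulations are compared [4, 5]. We ask whether some other choice of functions, or of their arrangement, gives a shorter formula than (2).

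Several lines of earlier work bear on this question. (i) Kolmogorov [6] represented every continuous function on a cube by addition and continuous univariate functions, and explicit decouplings of rational functions are given in [7]. These results give upper bounds. (ii) Obstructions to smooth superpositions are classically obtained from differential equations that all superpositions of a given shape satisfy [8–10]. Rank conditions on Hessians are of this kind; see [11] for a recent use. (iii) In algebraic complexity, lower bounds are proved by eliminating operations one at a time, as in Pan's substitution method [12, 13]. The closest analogue of our result is due to Carlini, Catalisano, and Geramita [14], whose theorem implies that $\sum_{i=1}^p x_iy_i^2$ needs $3p$ cubes of linear forms. There the univariate function is prescribed and composition is not allowed.

For (1), the Hessian rank gives at most $2p$, and we know of no better earlier bound for general $p$. In fact, no differential identity valid for all smooth formulas of a given length can give more than $2p$, because $f$ is a $C^\infty$ limit of formulas of length $2p$ (Example 2).

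Our aim is to close the gap between $2p$ and $3p$. All the results concern $C^1$ univariate functions:

1. If the vectors $c_i,e_i$ are linearly independent, the shortest exact explicit formula has length $3p$, so (2) is optimal.
2. More generally, once affine terms are removed and proportional denominators are merged, the length is at least $2\operatorname{rank}\{c_i,e_i\}-\operatorname{rank}\{e_i\}$.
3. For such instances with vectors in general position, (2) is optimal exactly when $n\ge2p$. For $n=2p-1$ the optimum is $3p-2$.
4. In the independent case, the optimum with implicitly defined variables is $2p$. Avoiding new variables therefore costs exactly $p$ functions.

These results count univariate functions. They are not bounds on the running time of branch and bound.

Section 2 defines separations and gives two constructions. Section 3 describes the elimination procedure and proves the lower bound. Section 4 gives examples showing the role of the assumptions, and Section 5 concludes.

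## 2. Separations of SLRP

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set on whose closure all $g_i$ and $h_i$ are positive. A typical choice is the interior of a small box. If the feasible region has lower dimension, one may first pass to coordinates on its affine hull.

A *separation of length $m$* of $f$ is a recursion

$$
\begin{aligned}
z_j&=\varphi_j\Big(\sigma_j(x)+\sum_{l<j}\beta_{jl}z_l\Big),\qquad j=1,\dots,m,\\
f(x)&=\sigma_0(x)+\sum_{l=1}^m\beta_{0l}z_l,
\end{aligned}\tag{3}
$$

that is defined and valid for all $x\in\Omega$. Here the $\sigma_j$ are affine functions, the $\beta_{jl}$ are real numbers, and each $\varphi_j$ is a $C^1$ function on an open interval. All of these may depend on the instance and on $\Omega$. The $z_j$ are abbreviations that can be removed by substitution. Let $L(f)$ be the least length of a separation.

Adding an affine function to $f$ does not change $L(f)$. We may therefore drop affine terms, merge terms with proportional denominators, and add a multiple of $h_i$ to $g_i$ to keep it positive. From now on we assume:

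**(R)** No $h_i$ is constant, no two $h_i$ are proportional, and no $g_i$ is proportional to $h_i$.

Put

$$
\begin{gathered}
\rho=\operatorname{rank}\{c_1,\dots,c_p,e_1,\dots,e_p\},\qquad s=\operatorname{rank}\{e_1,\dots,e_p\},\\
r=\min_{\mu\in\mathbb R^p}\operatorname{rank}\{c_1+\mu_1e_1,\dots,c_p+\mu_pe_p\}.
\end{gathered}
$$

### 2.1. Logarithmic Separation

Formula (2), taken from [3], is a separation of length $3p$. It first evaluates the $2p$ logarithms and then the $p$ exponentials.

### 2.2. Reciprocal Separation

Choose $\mu$ attaining $r$. There are linear forms $v_1,\dots,v_r$ and numbers $t_{ik}$ such that $g_i+\mu_ih_i=t_{i0}+\sum_{k=1}^r t_{ik}v_k$. With $z_i=1/h_i$, we have

$$
f=\sum_{i=1}^p\gamma_i(t_{i0}z_i-\mu_i)+\sum_{k=1}^r v_k(x)\Big(\sum_{i=1}^p\gamma_it_{ik}z_i\Big).
$$

Each of the $r$ products costs two squares, by the classical identity

$$
4vw=(v+w)^2-(v-w)^2. \tag{4}
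$$

The two constructions prove the following upper bound.

**Theorem 1.** *Under* (R), $L(f)\le\min\{3p,\ p+2r\}$.

## 3. Elimination Procedure and the Lower Bound

Restrict $x$ to the affine subspace through a point of $\Omega$ with direction space $\operatorname{span}\{c_i,e_i\}$. This preserves (R), $\rho$, and $s$, and every separation restricts to a separation. For the lower bound we may thus assume $\rho=n$. Define

$$
N=\{\xi: e_i^T\xi=0\text{ for all }i\},\qquad Q=\prod_{i=1}^ph_i,\qquad \lambda_\xi=\sum_{i=1}^p\gamma_i\frac{c_i^T\xi}{h_i}\quad(\xi\in N).
$$

Then $\dim N=n-s$, and both $Q$ and $\lambda_\xi$ are invariant under translations by $N$.

The procedure will change the objective function, so we first isolate the properties that must survive. Say that $F$ is *polynomial along $\xi$ at $x$* if $t\mapsto F(x+t\xi)$ agrees with a polynomial near $t=0$. Let $W\subseteq\mathbb R^n$ be a linear subspace and $U\subseteq\Omega$ an open ball. A function $F\in C^1(U)$ is *$W$-admissible* if the following conditions hold.

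- **(A1)** For each $\xi\in W\cap N$, we have $\partial_\xi F=\lambda_\xi$ on $U$.
- **(A2)** For each $\xi\in W\setminus N$, there is $d$ such that $QF$ is polynomial of degree at most $d$ along $\xi$ at every point of $U$.
- **(A3)** For each $\xi\in W\setminus N$, the set of points at which $F$ is polynomial along $\xi$ has empty interior.

Admissibility is inherited by smaller balls and smaller subspaces.

**Lemma 1.**

(i) *The function $f$ is $\mathbb R^n$-admissible on every ball in $\Omega$.*

(ii) *If $F$ is $W$-admissible and $0\ne\xi\in W$, then $\partial_\xi F$ is not constant.*

*Proof.* (i) Condition (A1) is immediate, and (A2) holds with $d=p$. Let $\xi\notin N$, and choose $i$ with $e_i^T\xi\ne0$. The line $x+\mathbb R\xi$ meets the hyperplane $h_i=0$ at
$$\bar x=x-\frac{h_i(x)}{e_i^T\xi}\,\xi.$$
By (R), $g_i(\bar x)$ and the $h_j(\bar x)$ with $j\ne i$ are nonzero affine functions of $x$. Outside their zero sets, $f$ has a pole on this line. This proves (A3).

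(ii) For $\xi\notin N$, use (A3). For $\xi\in N$, some $c_i^T\xi$ is nonzero because $\rho=n$. Suppose that $\lambda_\xi$ is constant on $U$. Multiplication by $Q$ gives a polynomial identity. Restricting it to $h_i=0$ shows that $\prod_{j\ne i}h_j$ vanishes on that hyperplane, contrary to (R). ∎

### 3.1. Straightening Rule

Let $\varphi$ be $C^1$ on an open interval $I$. Suppose that $\varphi'$ is either a rational function on $I$ or rational on no subinterval of $I$. Define

$$
\kappa=\begin{cases}\varphi'(\infty),&\text{if $\varphi'$ is rational and this limit is finite},\\0,&\text{otherwise}.\end{cases}\tag{5}
$$

The straightening rule replaces $\varphi$ by an affine function of slope $\kappa$. To describe its effect, associate with a function $\omega(t,z)$ two kinds of germs at $\tau=0$:

$$
\begin{aligned}
\text{curved germs:}\quad&\tau\mapsto\omega\big(t+\tau,\ z+\varphi(v+\tau)-\varphi(v)\big),\qquad v\in I,\\
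\text{straight germs:}\quad&\tau\mapsto\omega(t+\tau,\ z+\kappa\tau).
\end{aligned}
$$

**Lemma 2.** *Let $R=T\times Z$ be an open rectangle, let $q(t)$ be a polynomial without zeros in $T$, and let $\omega\in C^1(R)$. Suppose that all curved germs of $P=q\omega$ on $R$ are polynomials of degree at most $d$.*

(i) *All straight germs of $P$ are polynomials of degree at most $d'$, where $d'$ depends only on $d$ and $\varphi$.*

(ii) *If the straight germs of $\omega$ are polynomials at all points of an open set $R'\subseteq R$, then so are its curved germs at those points.*

*Proof.* Put $d'=d(1+\deg\varphi)$ if $\varphi$ is a nonconstant polynomial, and $d'=d$ otherwise. For a function $w$ on $R$, define

$$
w^\sharp(t,\alpha,\zeta)=w\big(t,\zeta+\varphi(t+\alpha)\big)
$$

on the open set where the right side makes sense. The curved germs of $w$ are the germs of $w^\sharp$ in the variable $t$.

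Let $\mathcal P_j$ be the space of functions whose curved germs are polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. Suppose that $w\in\mathcal P_j$ is $C^1$. On any open box in its domain, $w^\sharp$ is a polynomial in $t$. By Lagrange interpolation, its coefficients are as smooth in $(\alpha,\zeta)$ as $w^\sharp$ is. The chain rule gives

$$
(w_z)^\sharp=\partial_\zeta w^\sharp,\qquad
\varphi'(t+\alpha)(w_z)^\sharp=\partial_\alpha w^\sharp,\qquad
(w_t)^\sharp=(\partial_t-\partial_\alpha)w^\sharp. \tag{6}
$$

Hence all three expressions are polynomials in $t$ of degree at most $j$.

If $P_z\equiv0$, curved and straight germs coincide, and both assertions hold. Otherwise, the first two identities in (6) show that $\varphi'$ is rational on a subinterval. We may therefore assume that $\varphi'$ is rational on $I$. In particular, $\varphi$ is $C^\infty$.

We first treat $\omega\in C^\infty(R)$. Write $Y=\partial_t+\kappa\partial_z$.

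*Assertion (i) when $\varphi'(\infty)$ is finite.* For smooth $w\in\mathcal P_j$,

$$
(Yw)^\sharp=\partial_tw^\sharp-\big(\varphi'(t+\alpha)-\kappa\big)(w_z)^\sharp .
$$

This is a polynomial in $t$ by (6). Viewed as a rational function, it is $O(t^{j-1})$ at infinity. Thus $Yw\in\mathcal P_{j-1}$. It follows that $Y^{d+1}P=0$, which proves (i).

*Assertion (i) when $\varphi'(\infty)$ is infinite.* Here $\kappa=0$. The second identity in (6) shows that $w_z\in\mathcal P_{j-1}$ for smooth $w\in\mathcal P_j$. Hence $\partial_z^{d+1}P=0$.

We may assume $P_z\not\equiv0$. Let $l\ge1$ be the largest integer with $\partial_z^lP\not\equiv0$. This derivative is independent of $z$ and belongs to $\mathcal P_d$, so it is a nonzero polynomial $c(t)$. By (6) with $w=\partial_z^{l-1}P$, the product $\varphi'(t+\alpha)c(t)$ is a polynomial for all $\alpha$ in an interval. A complex pole $v_*$ of $\varphi'$ would give $c(v_*-\alpha)=0$ for all these $\alpha$, which is impossible. Thus $\varphi$ is a polynomial.

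For fixed $\alpha$, the function $P^\sharp$ is locally a polynomial of degree at most $d$ in each of $t$ and $\zeta$. Therefore

$$
P(t,z)=P^\sharp\big(t,\alpha,z-\varphi(t+\alpha)\big) \tag{7}
$$

is locally a polynomial of degree at most $d'$ in $t$. This proves (i).

*Assertion (ii).* By (i), $Y^j\omega=0$ on $R'$, where $j=d'+1$. Take an open box of triples $(t,\alpha,\zeta)$ that are mapped into $R'$. On this box, $\omega^\sharp=P^\sharp/q$ is rational in $t$, and (6) gives the identity of rational functions

$$
(\partial_t-\partial_\alpha+\kappa\partial_\zeta)^j\,\omega^\sharp=0. \tag{8}
$$

Suppose that a complex root $t_*$ of $q$ is a pole of $\omega^\sharp$ for some $(\alpha,\zeta)$. Let $\nu\ge1$ be the largest order of this pole over the box. Since $q$ does not depend on $\alpha$ or $\zeta$, derivatives of $\omega^\sharp$ in these two variables have poles of order at most $\nu$ at $t_*$.

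Expand (8) at a pair $(\alpha,\zeta)$ attaining $\nu$. The term $\partial_t^j\omega^\sharp$ has a pole of order exactly $\nu+j$, while every other term has order at most $\nu+j-1$. This is a contradiction. Hence $\omega^\sharp$ has no finite poles and is a polynomial in $t$.

*The $C^1$ case.* Let $\omega_\varepsilon$ be a mollification of $\omega$ in the variable $z$ alone, defined on a slightly smaller rectangle. Averaging preserves polynomials of bounded degree, so $P_\varepsilon=q\omega_\varepsilon$ satisfies the hypothesis. The coefficients of $P_\varepsilon^\sharp$ are $C^\infty$ in $\zeta$. Formula (7) then shows that $P_\varepsilon$, and hence $\omega_\varepsilon$, is $C^\infty$ in both variables.

Locally uniform limits also preserve polynomials of bounded degree, so (i) follows as $\varepsilon\to0$. In (ii), the straight germs of $\omega$ on $R'$ have degree at most $d'$ by (i). The same is true of $\omega_\varepsilon$ on any relatively compact open subset of $R'$, for small $\varepsilon$. The curved germs of $\omega_\varepsilon$ there are therefore polynomials, necessarily of degree at most $d$. Letting $\varepsilon\to0$ completes the proof. ∎

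### 3.2. Procedure Statement

Call a $C^1$ function on a ball $U$ *$W$-affine* if its derivative in each direction $\xi\in W$ is constant on $U$. A *$W$-scheme* is a recursion of the form (3) on $U$ in which $\sigma_0,\dots,\sigma_m$ need only be $W$-affine. We denote its output by $F$, and call the scheme admissible if $F$ is $W$-admissible.

Put $\sigma=(\sigma_1,\dots,\sigma_m)$, and let $\sigma'$ be its Jacobian. Define

$$
D(x)=\sigma'(x)N\subseteq\mathbb R^m,\qquad \text{weight}=\dim W+\max_{x\in U}\dim D(x).
$$

For $\xi\in W$, the difference $\sigma(x+\xi)-\sigma(x)$ is independent of $x$. Consequently,

$$
D(x+\xi)=D(x)\qquad(\xi\in W;\ x,\,x+\xi\in U). \tag{9}
$$

Let $m\ge1$. Write

$$
u=\sigma_1,\qquad\varphi=\varphi_1,\qquad\hat\sigma=(\sigma_2,\dots,\sigma_m),\qquad B=(\beta_{21},\dots,\beta_{m1}).
$$

To *substitute* a univariate $C^1$ function $\theta$ means to delete the equation for $z_1$ and replace each remaining $\sigma_j$, including $\sigma_0$, by $\sigma_j+\beta_{j1}\theta(u)$. The new space at $x$ is the image of $D(x)$ under the map $(v_1,\hat v)\mapsto\hat v+\theta'(u(x))v_1B$. Thus its dimension drops by one if

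$$
\big(1,-\theta'(u(x))B\big)\in D(x), \tag{10}
$$

and is unchanged otherwise. Substituting $\theta=\varphi$ does not change the output.

One pass of the procedure consists of the following steps.

**Step 1.** Let $k=\max_U\dim D(x)$. Shrink $U$ to a ball on which $\dim D(x)=k$. This is possible because rank is lower semicontinuous.

**Step 2.** If $\varphi\circ u$ is $W$-affine on some ball in $U$, restrict to that ball, substitute $\varphi$, keep $W$, and end the pass.

If the pass continues, then $\partial_\xi u\ne0$ for some $\xi\in W$. Hence $u(U)$ is an open interval. Moreover, $\varphi'$ is constant on no subinterval of it.

**Step 3.** If $(1,-\varphi'(u(x))B)\notin D(x)$ for some $x\in U$, substitute $\varphi$, replace $W$ by $\{\xi\in W:\partial_\xi u=0\}$, and end the pass.

**Step 4.** Choose an open interval $I\subseteq u(U)$ on which $\varphi'$ is rational. If there is none, take $I=u(U)$. Choose $x_0\in U$ with $u_0=u(x_0)\in I$. With $\kappa$ as in (5), substitute

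$$
\theta(v)=\varphi(u_0)+\kappa(v-u_0)
$$

on a sufficiently small ball $\widetilde U$ around $x_0$, and keep $W$.

### 3.3. Validity of the Procedure

**Lemma 3.** *One pass turns an admissible scheme of length $m\ge1$ into an admissible scheme of length $m-1$ and lowers the weight by at most one.*

*Proof.* In every case, the new functions $\sigma_j$ are $W$-affine for the resulting subspace $W$. Steps 2 and 4 keep $W$ and lower $\dim D(x)$ by at most one. Step 3 lowers $\dim W$ by one and, by (10), keeps $\dim D(x)=k$ at some point. This proves the assertion about the weight.

Steps 2 and 3 do not change the output. It remains to prove that the output $\widetilde F$ of Step 4 is $W$-admissible.

Let $E(x,z)$ be the output of the original scheme when $z_1$ is replaced by the number $z$. It has the form

$$
E(x,z)=\sigma_0(x)+\beta_{01}z+G\big(\hat\sigma(x)+zB\big), \tag{11}
$$

where $G$ is $C^1$ on an open subset of $\mathbb R^{m-1}$ (and $G=0$ if $m=1$). We have

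$$
F(x)=E\big(x,\varphi(u(x))\big),\qquad\widetilde F(x)=E\big(x,\theta(u(x))\big).
$$

*(a) Moves that fix the denominators.* Since Step 3 did not apply, $(1,-\varphi'(u(x))B)\in D(x)$ for every $x\in U$. Move $x$ in a direction $\xi\in W$ with $\partial_\xi u\ne0$. The space $D(x)$ stays fixed by (9), while $\varphi'(u(x))$ takes at least two values. Hence every $D(x)$ contains

$$
\Pi=\operatorname{span}\{(1,0),(0,B)\}.
$$

Choose a $k$-dimensional subspace $N_0\subseteq N$ on which $\sigma'(x_0)$ is injective. Choose linear maps $\ell_1:\mathbb R^n\to\mathbb R^{n-k}$ with kernel $N_0$, and $\ell_2:\mathbb R^m\to\mathbb R^k$ injective on $D(x_0)$. By the inverse function theorem, $\chi=(\ell_1,\ell_2\circ\sigma)$ is a $C^1$ diffeomorphism near $x_0$. For $y$ near $x_0$, the map $\ell_2$ is bijective on $D(y)$, because $\ell_2\sigma'(y)$ is bijective on $N_0$ and $\dim D(y)=k$.

For $x$ near $x_0$ and small $w\in\Pi$, define

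$$
S_w(x)=\chi^{-1}\big(\chi(x)+(0,\ell_2w)\big).
$$

The velocity of the path $y(\tau)=S_{\tau w}(x)$ lies in $N_0$. Therefore $\frac{d}{d\tau}\sigma(y(\tau))$ lies in $D(y(\tau))$. It has the same image under $\ell_2$ as $w$, which also lies in $D(y(\tau))$, so it equals $w$. We obtain

$$
S_w(x)-x\in N,\qquad\sigma(S_w(x))=\sigma(x)+w,\qquad S_{-w}(S_w(x))=x. \tag{12}
$$

*(b) The basic identity.* Take a ball $U_1\ni x_0$ and an open interval $Z\ni\varphi(u_0)$, and shrink $I$ around $u_0$. Make them so small that $E$ is defined on $U_1\times Z$ and that (12) applies to

$$
x'=S_w(x),\qquad w=\big(v-u(x),\ (z-\varphi(v))B\big),
$$

for all $(x,v,z)\in U_1\times I\times Z$.

Let $\xi\in W$ and $\eta=\partial_\xi u$. By (11), (12), and the fact that the $\sigma_j$ are $W$-affine, for small $\tau$ we have

$$
E\big(x+\tau\xi,\ z+\varphi(v+\eta\tau)-\varphi(v)\big)=F(x'+\tau\xi)+C, \tag{13}
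$$

where $C$ does not depend on $\tau$. Also $Q(x'+\tau\xi)=Q(x+\tau\xi)$, since $x'-x\in N$.

Let $H(x)$ be the point $x'$ obtained from $v=u(x)$ and $z=\theta(u(x))$. Thus $H(x)=S_{w(x)}(x)$ with $w(x)=\big(0,(\theta-\varphi)(u(x))B\big)$. The map $H$ fixes $x_0$ and preserves $u$. By (12), it has the continuous local inverse $y\mapsto S_{-w(y)}(y)$.

Choose $\widetilde U\subseteq U_1$ so small that $H$ maps it homeomorphically onto an open set, $u(\widetilde U)\subseteq I$, and $\theta(u(\widetilde U))\subseteq Z$. This choice is independent of $\xi$.

*(c) Condition (A1).* Let $\xi\in W\cap N$. Differentiating (13) at $\tau=0$ gives

$$
\partial_\xi E(x,z)+\eta\,\varphi'(v)E_z(x,z)=\lambda_\xi(x')=\lambda_\xi(x).
$$

Since $\varphi'$ takes at least two values on $I$, we get $\eta E_z=0$ and $\partial_\xi E=\lambda_\xi$. Hence $\partial_\xi\widetilde F=\lambda_\xi$.

*(d) Conditions (A2) and (A3).* Let $\xi\in W\setminus N$, and take $d\ge p$ satisfying (A2) for $F$.

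If $\eta=0$, then (13) gives

$$
\widetilde F(x+\tau\xi)=F(H(x)+\tau\xi)+C .
$$

Condition (A2) follows because $H(x)-x\in N$ and $\deg Q\le d$. Condition (A3) follows because $H$ is an open map.

If $\eta\ne0$, scale $\xi$ so that $\eta=1$. For $x\in\widetilde U$, put

$$
\omega(t,z)=E(x+t\xi,z),\qquad q(t)=Q(x+t\xi),\qquad T=\{t:x+t\xi\in U_1\}.
$$

By (13), applied at the points $x+t\xi$, all curved germs of $q\omega$ on $T\times Z$ are polynomials of degree at most $d$. The germ of $\widetilde F$ along $\xi$ at $x$ is the straight germ of $\omega$ at $(0,\theta(u(x)))$. Lemma 2(i) therefore gives (A2).

Suppose now that $\widetilde F$ is polynomial along $\xi$ throughout a nonempty open set $V\subseteq\widetilde U$. Fix $x\in V$. For $(y,z)$ close to $(x,\theta(u(x)))$, the point

$$
y'=S_{(0,\,(z-\theta(u(y)))B)}(y)
$$

lies in $V$. By (11) and (12), $E(y+\tau\xi,z+\kappa\tau)$ differs from $\widetilde F(y'+\tau\xi)$ by a constant. Hence the straight germs of $\omega$ are polynomials on a neighborhood of $(0,\theta(u(x)))$.

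By Lemma 2(ii), the curved germ at that point with $v=u(x)$ is a polynomial. By (13), $F$ is polynomial along $\xi$ at $H(x)$. This holds throughout the open set $H(V)$, contrary to (A3) for $F$. Thus $\widetilde F$ satisfies (A3). ∎

We can now state the main result, for arbitrary $n$.

**Theorem 2.** *Under* (R), *every separation of $f$ on $\Omega$ has length at least $2\rho-s$.*

*Proof.* Reduce to $\rho=n$ as above, and restrict a separation of length $m$ to a ball. By Lemma 1(i), it is an admissible $\mathbb R^n$-scheme.

Its constant Jacobian $\sigma'$ is injective. Indeed, $\sigma'\xi=0$ implies that $\partial_\xi f=\partial_\xi\sigma_0$ is constant, so $\xi=0$ by Lemma 1(ii). The initial weight is therefore

$$
n+\dim N=2\rho-s.
$$

After $m$ passes we have an admissible scheme of length zero. Its output is $W$-affine for the final subspace $W$, so $W=\{0\}$ by Lemma 1(ii). Also $D(x)\subseteq\mathbb R^0$. The final weight is thus zero, and Lemma 3 gives $m\ge2\rho-s$. ∎

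Say that the $2p$ vectors $c_i,e_i$ are in *general position* if every $\min\{n,2p\}$ of them are linearly independent. This holds for almost all data.

**Theorem 3.** *Assume* (R).

(i) *If the vectors $c_i,e_i$ are linearly independent, then $L(f)=3p$.*

(ii) *If the $e_i$ are linearly independent and $\operatorname{span}\{c_i\}\cap\operatorname{span}\{e_i\}=\{0\}$, then $L(f)=p+2\operatorname{rank}\{c_i\}$.*

(iii) *If the vectors $c_i,e_i$ are in general position, then $L(f)=3p$ for $n\ge2p$ and $L(f)\le3p-2$ for $n<2p$. For $n=2p-1$ we have $L(f)=3p-2$.*

*Proof.* In (ii), $s=p$, $\rho=p+\operatorname{rank}\{c_i\}$, and $r\le\operatorname{rank}\{c_i\}$. The bounds of Theorems 1 and 2 therefore coincide. Assertion (i) is a special case, and it gives (iii) for $n\ge2p$.

Let $n<2p$. By general position, each of the $2p$ vectors lies in the span of the others. A generic linear relation

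$$
\sum_{i=1}^p(a_ic_i+a_i'e_i)=0
$$

therefore has all $a_i\ne0$. Taking $\mu_i=a_i'/a_i$ gives $r\le p-1$, so $L(f)\le3p-2$. For $n=2p-1$ we have $\rho=2p-1$ and $s=p$, and Theorem 2 gives the reverse inequality. ∎

*Remark.* Theorems 2 and 3 remain true if each $\varphi_j$ is continuous and is $C^1$ outside a finite set. Consider the functions in order. If the argument of $\varphi_j$ takes a value outside that set, shrink the domain so that it avoids the set. Otherwise, the argument is constant on a ball, and $\varphi_j$ can be replaced there by a constant. In particular, absolute values and piecewise linear functions with finitely many pieces do not help.

## 4. Examples

The examples below show what happens when the assumptions are changed. In Examples 1 and 2 the vectors $c_i,e_i$ are linearly independent, and for the lower bounds we restrict to $n=2p$ as in Section 3. Table 1 collects the results.

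**Table 1: Least number of $C^1$ univariate functions, under (R) and general position.**

| Dimension | Representation | Least number | Source |
|---|---|---|---|
| $n\ge2p$ | exact, explicit | $3p$ | Theorem 3 |
| $n\ge2p$ | exact, with new variables and equations | $2p$ | Example 1 |
| $n\ge2p$ | explicit, arbitrarily small error | $2p$ | Example 2 |
| $n=2p-1$ | exact, explicit | $3p-2$ | Theorem 3 |
| $p\le n<2p-1$ | exact, explicit | between $2n-p$ and $3p-2$ | Theorems 2, 3 |
| $n$ fixed | exact, explicit | $O(p^{n/(n+1)})$ | Example 4 |

**Example 1** (new variables). Consider a finite system of linear equations in $x$, $y$, and auxiliary variables, together with $m$ equations $z_j=\varphi_j(u_j)$ between auxiliary variables, where each $\varphi_j$ is $C^1$ on an open interval. Require that, for $x\in\Omega$, the system be solvable exactly when $y=f(x)$. The equations

$$
y=\sum_{i=1}^p\gamma_iw_i,\qquad(w_i+h_i)^2-(w_i-h_i)^2=4g_i\quad(i=1,\dots,p)
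$$

give such a system with $m=2p$.

No smaller $m$ is possible. Suppose that the homogeneous linear equations have a solution with $u=z=0$, with $x$-component $\xi\ne0$, and with $y$-component $\eta$. Adding its multiples to solutions of the system gives $\partial_\xi f\equiv\eta$, contrary to Lemma 1. Hence $x$ is an affine function of $(u,z)$ on the solution space of the linear equations. Since $z_j=\varphi_j(u_j)$, the open set $\Omega$ lies in a $C^1$ image of an open subset of $\mathbb R^m$. Such an image has measure zero if $m<2p$.

**Example 2** (approximation). For $\delta>0$, the function

$$
f_\delta=\frac1\delta\sum_{i=1}^p\gamma_i\big[\ln(h_i+\delta g_i)-\ln h_i\big]
=\sum_{i=1}^p\gamma_i\int_0^1\frac{g_i}{h_i+\tau\delta g_i}\,d\tau
$$

has a separation of length $2p$. As $\delta\to0$, it converges to $f$ uniformly on $\Omega$, together with every derivative. Any differential identity that is continuous in the derivatives and holds for all smooth separations of length $2p$ therefore also holds for $f$.

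Fewer than $2p$ functions cannot give arbitrarily small uniform error. A separation of length less than $n=2p$ has a constant derivative along some unit vector in the kernel of $\sigma'$. If such functions converged uniformly to $f$, a subsequence of these vectors would converge to a unit vector $\xi$. Passing to the limit in difference quotients would show that $\partial_\xi f$ is constant on a ball, contrary to Lemma 1.

**Example 3** (the role of the poles). On the positive quadrant, $x_1x_2$ has a separation of length two by (4). So does $x_1e^{-x_2}=\exp(\ln x_1-x_2)$. Like $x_1/x_2$, both functions are linear in $x_1$ and have a nonsingular Hessian, yet $x_1/x_2$ needs length three. The first function violates (A3), and the second violates (A2).

**Example 4** (few variables). Choose $\xi$ with $e_i^T\xi\ne0$ for all $i$, and put $\mu_i=-c_i^T\xi/e_i^T\xi$. All vectors $c_i+\mu_ie_i$ are orthogonal to $\xi$. Hence $r\le n-1$ and

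$$
L(f)\le p+2n-2.
$$

For the second test problem of [3], where $n=3$ and $p=4$, this gives eight functions in place of twelve.

For fixed $n$, the length is even sublinear in $p$. Translate $\Omega$ into the positive orthant. For $k\ge2$, all monomials of degree at most $k$ can be obtained with at most $\binom{n+k}{n}$ logarithms and exponentials. A sum of at most $k$ ratios is a quotient of two linear combinations of these monomials, with positive denominator. It therefore costs one reciprocal and two squares. Grouping the ratios gives

$$
L(f)\le\binom{n+k}{n}+3\Big\lceil\frac pk\Big\rceil .
$$

For $k=\lceil p^{1/(n+1)}\rceil$, this is $O(p^{n/(n+1)})$. Thus (R) alone does not imply any lower bound proportional to $p$.

## 5. Concluding Remarks

For linearly independent numerator and denominator gradients, the formula behind the two-part relaxation of Wang and Zhang has the least possible length among all exact explicit $C^1$ separations. For data in general position, it can be shortened precisely when $n<2p$. The exact length for general data with $2\le n<2p-1$ is not determined here. Nor do we know whether the bound $3p$ persists for univariate functions that are merely Lipschitz.

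## Data Availability

The results are theoretical and rely on no data set.
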